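# Direct Itemset Sampling by High Powers of Frequency: Beyond Generic Two-Step Procedures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two-step procedures sample a pattern according to the $c$-th power of its frequency by weighting all $m^c$ tuples of the $m$ data records. They are generic: they only need to count, draw, and test patterns. We ask whether this generality has a price, and show that it has one in the exponent. For every fixed integer $c\ge2$, the best procedure that works for all pattern languages needs $\tilde\Theta(m^{\gamma_c})$ operations for one approximate sample, where $\gamma_c=\lfloor (c+1)^2/4\rfloor/c>c/4$. For sets over $n$ items, we give an exact sampler with expected time $\tilde O(n\,m^{c/6+O(c^{4/5})})$, which is below this barrier for large $c$. Assuming that noisy 3-XOR is exponentially hard, the exponent for itemsets must still grow linearly in $c$.

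## 1. INTRODUCTION

This paper studies the cost of direct pattern sampling when the target distribution strongly favors frequent patterns. Boley, Lucchese, Paurat, and Gärtner [5] generate a random itemset in two steps: they draw a tuple of data records, and then a set contained in all of them. A tuple of $c$ records yields the $c$-th power of frequency. High powers are desirable because rare patterns can dominate the plain frequency distribution by their sheer number. However, the procedure first computes $m^c$ weights for $m$ records, and for this reason [5] stops at $c=2$.

The two-step scheme uses very little about itemsets, and it has been carried over to sequences [10] and intervals [4]. Call a sampler *generic* if it works for every pattern language using three operations: counting the patterns common to some records, drawing one of them, and testing a pattern against a record. **Are itemsets cheaper to sample than an arbitrary language that offers the same operations?**

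For high powers they are. More precisely, for a fixed integer $c\ge2$, $m$ records, and $n$ items, we prove the following.

- An itemset can be drawn exactly according to the $c$-th power of frequency in expected time $\tilde O(n\,m^{c/6+O(c^{4/5})})$ (Theorem 5).
- For a generic sampler with constant error, $\tilde\Theta(m^{\gamma_c})$ operations are necessary and sufficient, where $\gamma_c=\lfloor(c+1)^2/4\rfloor/c$ (Proposition 6 and Theorem 7). For $c=2,\dots,6$ the exponents are $1,\frac43,\frac32,\frac95,2$.
- Every itemset sampler that is polynomial in $n$ needs time $m^{\Omega(c)}$ if noisy 3-XOR is exponentially hard, and time $m^{\Omega(\sqrt c/\log c)}$ under Gap-ETH (Proposition 8).

All bounds concern a single pattern. The separation given by the first two results is unconditional, but it is established only for large $c$.

After explaining the idea and reviewing earlier work, we fix notation (Sec. 2), present the algorithms (Sec. 3), prove the lower bounds (Sec. 4), and discuss what remains open (Sec. 5).

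### 1.1 Hidden Patterns

The difficult inputs contain a few patterns of moderately large support that carry most of the probability. A sampler has to find records that support them. In an arbitrary language these records can be perfectly disguised. Any $c/2$ of them share as many patterns as unrelated records do, and the difference appears abruptly when one more record is added.

Intersections of sets cannot change so abruptly. If each record of a tuple is left out with probability $y$, then an item missing from $k$ of the records lies in the remaining intersection with probability $y^k$. The expected size of the intersection is thus a polynomial in $y$ with nonnegative coefficients. We use this constraint to discard most tuples early, by looking only at how their intersections shrink.

### 1.2 Related Work

The closest work is that of Boley, Moens, and Gärtner [6], who replace the weight table by coupling from the past with independently proposed records. This removes the memory bottleneck but does little for the worst-case time. On $m$ large disjoint records of equal size, almost all weight lies on the constant tuples, which a proposal hits with probability $m^{1-c}$. Flexics [11] supports general measures but relies on a constraint solver. We know of no published bound below order $m^{c-1}$ for general $c$.

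Our generic model extends that of Karp, Luby, and Madras [16] from single sets to intersections. In their model, Bringmann et al. [7] prove a tight lower bound for estimating a union, and Bal et al. [3] estimate fractional moments in streams.

Several tools are borrowed. Estimating the weight of a tree by random pruning goes back to Knuth [17], with refinements by Chen [8] and by Aldous and Vazirani [1]. The step from estimation to sampling follows Jerrum, Valiant, and Vazirani [15]. The generic sampler combines the first-occurrence rule of [16] with subsampling by levels, as in Indyk and Woodruff [14]. Set systems that agree on all small intersections were studied by Linial and Nisan [18]. The conditional bounds adapt ideas of Feige [12] and of birthday repetition [19].

## 2. PRELIMINARIES

A **dataset** consists of records $D_1,\dots,D_m$, $m\ge2$, each a subset of a ground set of $n$ items. The **support count** $s(F)$ is the number of records containing $F$. The **target distribution** gives $F$ probability $s(F)^c/Z$, where $Z=\sum_F s(F)^c$. A sampler has **error** $\delta$ if its output is within total variation distance $\delta$ of the target.

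For a tuple $\tau\in[m]^j$, let $\tau^i$ be its prefix of length $i$, let $\tau_I$ be its restriction to the positions in $I$, and let $\cap\tau$ be the intersection of its records. For $j\le c$ define
$$w(\tau)=2^{|\cap\tau|},\qquad Z(\tau)=\sum_{F\subseteq\cap\tau}s(F)^{c-j},\qquad \mu(\tau)=Z(\tau)/Z .$$
Then $Z(\tau)$ is the total weight $w$ of the $c$-tuples extending $\tau$. So $\mu$ is a permutation-invariant distribution on $[m]^c$, and its values on shorter tuples are its marginals. A uniform subset of $\cap\tau$, for a $c$-tuple $\tau\sim\mu$, has the target distribution [5]. With $W=\sum_e2^{|D_e|}$ we have $W\le Z\le m^{c-1}W$.

A **pattern language** is any finite set of patterns with a relation saying which pattern occurs in which record, such that $Z>0$. For a nonempty set $I$ of records, $w(I)$ is the number of patterns occurring in all of them. In one **operation**, a generic sampler may learn $w(I)$, draw one of these patterns uniformly, or test a drawn pattern against a record. The set $I$ may have any size. Patterns are opaque names that can only be compared for equality, and the output must be a drawn pattern.

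Arithmetic, roots, and coin flips of a given bias have unit cost. The notation $\tilde O$ hides factors polylogarithmic in $m$ and in inverse error probabilities. Hidden factors may depend on $c$, but constants hidden in exponents of $m$ are absolute. Besides Chernoff–Hoeffding bounds, we use two published results.

- **Bounded differences** [20]. If changing one of $N$ independent variables changes $f$ by at most $\Delta$, then $\mathbb P[|f-\mathbb Ef|>t\Delta]\le2e^{-2t^2/N}$.
- **Bernoulli factory** [13]. Given independent flips of a coin of unknown bias $\beta\le1/4$, one can produce a coin of bias exactly $2\beta$ with an expected number of flips bounded by an absolute constant.

## 3. SAMPLING ALGORITHMS

We first estimate $Z$ for itemsets and then turn the estimator into an exact sampler. Arbitrary languages come last. We assume that $m$ exceeds a constant depending on $c$, since otherwise the full weight table has constant size.

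### 3.1 Pruning Tuples of Records

We grow tuples one record at a time and keep each with a probability governed by a priority. Let $G$ be a guess for $Z$. For $\tau\in[m]^j$ and $1\le i\le j<c$ put
$$h_i(\tau)=\frac{w(\tau)}{G}\left(\frac{G}{m^i\,w(\tau^i)}\right)^{\theta},\qquad\theta=\frac{c-j}{c-i}.$$
The **priority** of $\tau$ is $h(\tau)=\max_ih_i(\tau)$. It favors tuples whose intersection shrank quickly up to some position and slowly afterwards. The parameter $\lambda$ below is fixed in Lemma 3.

**Algorithm 1** Pruned Enumeration

*Require:* dataset, guess $G$. *Returns:* estimate $Y$ of $Z$.

1. Start with the empty tuple as the only survivor, with $\pi=1$.
2. For $j=1,\dots,c-1$, extend every survivor $\rho$ of length $j-1$ by every record. For each extension $\tau$, set $\pi(\tau)=\min\{\pi(\rho),\,m^{\lambda+1}h(\tau)\}$, and let $\tau$ survive independently with probability $\pi(\tau)/\pi(\rho)$.
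3. As soon as some length has more than $m^{\lambda+2}$ survivors, return $0$.
4. Return $Y=\sum_\rho\sum_{e\in[m]}w(\rho,e)/\pi(\rho)$, summed over the survivors $\rho$ of length $c-1$.

The first lemma shows that few tuples survive.

**LEMMA 1.** *If $G\ge Z$, then $\sum_{\tau\in[m]^j}h(\tau)\le c$ for $1\le j<c$.*

PROOF. Fix $i$ and $\rho\in[m]^i$. Since $j-i=(1-\theta)(c-i)$, Hölder's inequality gives
$$\sum_{\tau:\,\tau^i=\rho}w(\tau)=\sum_{F\subseteq\cap\rho}s(F)^{j-i}\le w(\rho)^\theta Z(\rho)^{1-\theta}.$$
A second application gives
$$\sum_\tau h_i(\tau)\le\sum_\rho(m^{-i})^\theta\,(Z(\rho)/G)^{1-\theta}\le(Z/G)^{1-\theta}\le1 .$$
Now sum over $i$. □

It remains to show that enough important tuples survive. The constant $1/6$ comes from the following inequality.

**LEMMA 2.** *For every $y\in(0,1]$ there is a $v\in[\max\{y,\frac12\},1]$ such that*
$$y(1/v-1)\le\tfrac16\qquad\text{and}\qquad y(v^k-y^k)\le\tfrac16\quad\text{for all integers }k\ge0 .$$

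PROOF. For $y\le\frac16$ take $v=1$, and for $y\ge\frac56$ take $v=y$. Otherwise let $q=y+\frac16$ and $v=y/q$. Then $v$ is in the required range, the first inequality is an equality, and the case $k=0$ is trivial.

From $1-v=1/(6q)$ and $v^3(1-v)\le27/256$ we get $v^3\le81q/128$. For $k\ge1$ put $u=q^k$ and $r=(k+4)/(3k)$. Then
$$6y(v^k-y^k)=6q\,v^{k+1}(1-q^k)\le6\left(\tfrac{81}{128}\right)^{(k+1)/3}u^r(1-u).$$
On $[0,1]$ we have $u^r(1-u)\le r^r/(1+r)^{1+r}$. For $k=1,\dots,5$ the right side of the display is therefore below $0.76$, $0.95$, $0.97$, $0.92$, and $0.84$, respectively. For $k\ge6$, use $r>\frac13$ to bound it by $6(81/128)^{7/3}\cdot\frac34\cdot4^{-1/3}<0.98$. □

Call $\tau\in[m]^c$ **good** if $\mu(\tau^j)\le m^\lambda h(\tau^j)$ for all $1\le j<c$, with priorities computed for $G=Z$.

**LEMMA 3.** *There is an absolute constant $C$ such that, for $\lambda=c/6+Cc^{4/5}$, the good tuples have $\mu$-probability at least $1/(2\,c!)$.*

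PROOF. Since $h_j(\tau^j)=m^{-j}$, all tuples are good if $\lambda\ge c$. We may therefore assume that $c$ is large. It suffices to show that $\tau\sim\mu$ has a good reordering with probability at least $1/2$, because reordering preserves $\mu$ and each tuple has at most $c!$ reorderings. Implied constants in this proof are absolute.

*Typical tuples.* For $\tau\in[m]^c$ and $I\subseteq[c]$ let
$$b_l=\log_m\frac{\mu(\tau^{l-1})}{\mu(\tau^l)}\ge0,\qquad b(I)=\sum_{l\in I}b_l,\qquad z=b([c])=\log_m\frac Z{w(\tau)} .$$
Consider the conditions
$$z\le c+1,\qquad b_l\le2\ \text{ for all }l,\qquad \mu(\tau_I)\le m^{1-b(I)}\ \text{ for all }I\ne\emptyset. \tag{1}$$
Each has the form $\nu(\tau)\le m\,\mu(\tau)$ for a probability distribution $\nu$ on $[m]^c$:

- For the first, $\nu$ is uniform.
- For the second, $\nu$ generates the entries from left to right with the conditional laws of $\mu$, except that entry $l$ is uniform.
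- For the third, $\nu$ draws $\tau_I$ from its marginal. It then fills the other positions from left to right, each with its conditional law under $\mu$ given the entries to its left.

By Markov's inequality each condition fails with probability at most $1/m$. For $m\ge2^{c+2}$ they all hold with probability at least $1/2$. Fix a tuple satisfying (1), together with its numbers $b_l$.

*Choosing the order.* For $I\ne\emptyset$ let $a(I)=\log_m(w(\tau_I)/w(\tau))$. This counts the items of $\cap\tau_I$ outside $\cap\tau$, each with weight $1/\log_2m$. We have $a(I)\le z$, since $w(\tau_I)\le Z$.

Let $g=\lceil c^{3/4}\rceil$. Build a set $Q$ of $g$ positions by starting from any position and repeatedly adding the one that lowers $a$ most. Successive greedy decreases are nonincreasing and sum to at most $z$. Hence adding a position to $Q$, or to any superset of $Q$, lowers $a$ by at most $z/g\le2c^{1/4}$.

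Put $Q$ first. Give the other $N=c-g$ positions independent uniform labels in $[0,1]$, and list them by decreasing label. Let $J_y$ consist of $Q$ and the positions with label above $y$. Then
$$\mathbb E|J_y|=c-yN,\qquad\mathbb E\,b(J_y)\ge(1-y)z,\qquad\mathbb E\,a(J_y)=A(y):=\sum_{k\ge0}\alpha_ky^{k+1}.$$
Here $\alpha_k\ge0$ is the weight of the items counted by $a(Q)$ that are missing at exactly $k+1$ positions. In particular $\sum_k\alpha_k=a(Q)\le z$.

Changing one label changes the three quantities by at most $1$, $2$, and $2c^{1/4}$. Apply bounded differences with $t=\sqrt{c\ln c}$ to each of them, for all $y\in\{0,\frac1N,\dots,1\}$. The total failure probability is at most $6/c<1$, so we can fix distinct labels for which no bound fails.

Let $I_j$ be the first $j$ positions of the resulting order. For $j\ge g$ and $y=(c-j)/N$, both $I_j$ and $J_y$ are initial segments containing $Q$, and they differ in at most $t$ positions. Therefore
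$$b(I_j)\ge(1-y)z-O(c^{4/5}),\qquad|a(I_j)-A(y)|=O(c^{4/5}). \tag{2}$$

*The order is good.* Let $\rho$ be the prefix of length $j<c$ in the new order. If $j\le g$, then $\mu(\rho)/h_j(\rho)\le m^g$, which suffices.

Otherwise let $y=(c-j)/N$. Take $v$ from Lemma 2 and round it down to a multiple of $1/N$. We still have $v\ge y$ and the second inequality of that lemma, and the first holds up to $O(1/c)$. Let $i=c-vN$. Then $g\le i\le j$, $i\le c(1-v)+g$, and $\theta=y/v$. By (1) and (2),
$$\begin{aligned}
\log_m\frac{\mu(\rho)}{h_i(\rho)}&\le1-b(I_j)+z-a(I_j)+\theta\,\bigl(i+a(I_i)-z\bigr)\\
&\le yz-A(y)+\frac yv\bigl(c(1-v)+A(v)-z\bigr)+O(c^{4/5})\\
&=(c-z)\,y\Bigl(\frac1v-1\Bigr)+\sum_k\alpha_k\,y(v^k-y^k)+O(c^{4/5})\\
&\le\frac{c+1-z}6+\frac z6+O(c^{4/5}).
\end{aligned}$$
This is at most $\lambda$ for a suitable $C$. □

**PROPOSITION 4.** *Let $K=4\,c!$ and $\eta\in(0,1)$. In time $\tilde O(n\,m^{\lambda+3})$ one can compute a number in $[W,m^{c-1}W]$ that lies in $[Z/K,KZ]$ with probability at least $1-\eta$.*

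PROOF. Algorithm 1 takes time $O(n\,m^{\lambda+3})$. Without step 3, a tuple $\rho$ survives with probability $\pi(\rho)>0$, so $\mathbb EY=Z$. Hence, for every guess, $Y\le4Z$ with probability at least $3/4$.

Now let $Z\le G\le2Z$. By Lemma 1 and Markov's inequality, step 3 applies with probability at most $c^2/m$. Consider the process without that step. Priorities are at least half of those for $G=Z$, and $\mu$ does not increase under extension. So every prefix $\rho$ of a good tuple with $|\rho|<c$ satisfies $\pi(\rho)\ge\min\{1,m\mu(\rho)/2\}$, and thus
$$\frac1{\pi(\rho)}-1\le\frac{2Z}{m\,Z(\rho)} .$$

Let $Y'\le Y$ be the contribution of the good $c$-tuples. Let $Z'$ be their total weight, and $Z'(\rho)$ the weight of those extending $\rho$. By Lemma 3, $\mathbb EY'=Z'\ge Z/(2\,c!)$. Consider the survival indicators of two tuples of length $c-1$, each divided by its mean. Their covariance is $1/\pi(\rho)-1$, where $\rho$ is the longest common prefix. Therefore
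$$\operatorname{Var}Y'\le\sum_{1\le|\rho|<c}Z'(\rho)^2\Bigl(\frac1{\pi(\rho)}-1\Bigr)\le\frac{2cZZ'}m .$$
By Chebyshev's inequality, for large $m$ the algorithm returns $Y\ge Z'/2\ge Z/K$ with probability at least $3/4$.

Try all guesses $G=2^tW$ with $0\le t\le\lceil c\log_2m\rceil$. For each, take the median of $O(\log(m/\eta))$ runs. Return the largest median, clipped to $[W,m^{c-1}W]$. □

### 3.2 Exact Sampling of Itemsets

The number $Z(\tau)$ is the normalizing constant of the records $D_e\cap(\cap\tau)$ for the exponent $c-|\tau|$. Proposition 4 therefore estimates it within the same bounds; exponents $0$ and $1$ are computed directly. This lets us build a tuple record by record and correct its probability by rejection. A final coin removes the bias caused by the rare inaccurate estimates.

All estimates below are independent and use $\eta=m^{-2c}/(4c+4)$. Let $K'=K^{2c+1}$.

**Algorithm 2** Power-frequency-based Sampling

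*Require:* dataset. *Returns:* random set with the target distribution.

1. Compute an estimate $U_0$ of $Z$.
2. Let $U$ be the maximum of $U_0$ and a fresh estimate of $Z$.
3. Starting from the empty tuple $\tau$, append $c$ records, choosing each $e$ proportionally to a fresh estimate of $Z(\tau,e)$. Let $p$ be the product of the probabilities of the choices made.
4. Continue with probability $\min\{1,w(\tau)/(K'Up)\}$; otherwise go to step 2.
5. Continue with probability $1/(2-2\beta(\tau))$, with $\beta$ defined in (3); otherwise go to step 2.
6. Return a uniform subset of $\cap\tau$.

**THEOREM 5.** *For every fixed integer $c\ge2$, a random itemset distributed exactly according to the $c$-th power of frequency can be generated in expected time $\tilde O(n\,m^{c/6+O(c^{4/5})})$.*

PROOF. Condition on $U_0$. For a fixed $\tau\in[m]^c$, let $P_\tau$ be the random value of $p$ obtained by running the $cm$ estimates of step 3 along $\tau$. Put
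$$\kappa=\frac{U_0}U\in[m^{-c},1],\qquad\psi=\min\Bigl\{1,\frac{K'UP_\tau}{w(\tau)}\Bigr\},\qquad\beta(\tau)=\frac{\mathbb E[\kappa(1-\psi)]}{\mathbb E\kappa}. \tag{3}$$
One round reaches step 5 with $\tau$ with probability
$$\mathbb E\min\Bigl\{P_\tau,\frac{w(\tau)}{K'U}\Bigr\}=\frac{w(\tau)\,\mathbb E\kappa}{K'U_0}\,(1-\beta(\tau)).$$
It therefore reaches step 6 with $\tau$ with probability $w(\tau)\,\mathbb E[1/U]/(2K')$. This is proportional to $w(\tau)$, so the output is exact for every value of $U_0$.

Next we implement step 5. If the $cm+1$ fresh estimates are accurate, then $P_\tau\ge K^{-2c}w(\tau)/Z$ and $U\ge Z/K$, so $\psi=1$. Hence $\beta(\tau)\le(cm+1)\eta m^c\le1/4$.

To flip a coin of bias $\beta(\tau)$, draw values of $U$ until one is accepted, accepting each with probability $\kappa$. Then draw $P_\tau$ and report heads with probability $1-\psi$. The Bernoulli factory turns such coins into coins of bias $2\beta(\tau)$. Choose $t\ge0$ with probability $2^{-t-1}$ and flip $t$ of the latter. All of them show heads with probability $\sum_t2^{-t-1}(2\beta)^t=1/(2-2\beta)$, as required.

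By Wald's identity, a round uses $O(m+1/\mathbb E\kappa)$ estimates in expectation. It succeeds with probability $Z\,\mathbb E[1/U]/(2K')$. If $U_0$ is accurate, then this probability and $\mathbb E\kappa$ are both $\Omega(1)$. Otherwise, which has probability at most $\eta$, both are $\Omega(m^{-c})$. The expected number of estimates is thus $O(m)$, and the expected time is $\tilde O(n\,m^{\lambda+4})$. □

### 3.3 Arbitrary Pattern Languages

Without Lemma 3 we can still exploit that a pattern of support above $u$ is visible in a sample of about $m/u$ records. Note that
$$\gamma_c=\max_{1\le i\le c}\,i(c+1-i)/c .$$
Let $\eta=\delta m^{-2c-2}$ and $L=\lceil8\ln(m/\eta)\rceil\ge2c$. The **layers** are the pairs $(u,u')=(0,L),(L,2L),(2L,4L),\dots$ with $u<m$. The **order** $j$ of a layer is the least positive integer with $u^c\le m^j$, capped at $c-1$.

**Algorithm 3** Generic Sampling

*Require:* pattern language, $\delta\in(0,1)$. *Returns:* random pattern with error $\delta$.

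1. For each layer, form a set $R$ containing each record independently with probability $p=L/u$, or $p=1$ if $u=0$. Compute $w(I)$ for all $j$-subsets $I\subseteq R$.
2. Choose a layer and one of its subsets $I$ with probability proportional to $(u')^cw(I)$. Draw a pattern $F$ common to $I$, and test it against all of $R$.
3. Go to step 2 unless $I$ consists of the first $j$ records of $R$ containing $F$. If $u>0$, also go to step 2 unless a further record of $R$ contains $F$.
4. Compute $s=s(F)$. Return $F$ with probability $(\min\{s,u'\}^c-\min\{s,u\}^c)/(u')^c$; otherwise go to step 2.

**PROPOSITION 6.** *Algorithm 3 has error at most $\delta$ and uses $\tilde O(m^{\gamma_c})$ operations in expectation.*

PROOF. Given the sets $R$, the output is proportional to
$$q(F)=\sum\bigl(\min\{s(F),u'\}^c-\min\{s(F),u\}^c\bigr),$$
summed over the layers in which $F$ can pass step 3. By the Chernoff bound, a layer with $u<s(F)$ is missing from this sum with probability at most $e^{-L/8}$. So $q(F)\le s(F)^c$, with equality with probability at least $1-\eta$. Writing $Z_R=\sum_Fq(F)$, the error is at most $\mathbb E[1-Z_R/Z]\le\eta$. The first layer ensures that $Z_R\ge Z/m^c$ always holds.

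A layer costs at most $(pm)^j$ expected operations in step 1. This is at most $m$ if $j=1$. If $j\ge2$, then $u>m^{(j-1)/c}$, so the cost is $\tilde O(m^{j(c+1-j)/c})$.

Given the sets $R$, the remaining expected cost is at most $C_R/Z_R$, where
$$C_R=\sum_{\text{layers}}(u')^c\Bigl((1+|R|)\sum_Iw(I)+m\cdot|\{F:F\text{ can pass step 3}\}|\Bigr).$$
The first layer contributes $\tilde O(m)Z$. Since $j+1\le c$, every other layer contributes in expectation at most
$$(2u)^c\bigl((1+c+pm)p^j+mp^{j+1}\bigr)Z=\tilde O(m\,u^{c-j-1})\,Z .$$
This is $\tilde O(m)Z$ if $j=c-1$. Otherwise $u\le m^{j/c}$, and it is $\tilde O(m^{(j+1)(c-j)/c})Z$. This bounds the cost on the event $Z_R\ge Z/2$. The complementary event has probability at most $2\eta$, and $C_R/Z_R=\tilde O(m^{2c+2})$ always holds. □

## 4. LOWER BOUNDS

We now evaluate the algorithms against what is possible. The generic exponent is optimal, and the itemset exponent has the right order of growth under a hardness assumption.

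### 4.1 Generic Samplers

**THEOREM 7.** *For every fixed integer $c\ge2$, a generic sampler with error at most $1/2$ needs $\Omega(m^{\gamma_c})$ expected operations in the worst case over pattern languages with $m$ records.*

PROOF. Choose $j\in[c-1]$ with $(j+1)(c-j)/c=\gamma_c$. Let $t=\lceil(18c^{c+1}m^j)^{1/c}\rceil$ and $p=t/m$. For large $m$ we have $t>j$, and $p\to0$. Suppose the sampler uses at most $T$ expected operations on every language with $m$ records.

*The languages.* Let $M$ be a large integer. In the language $\mathcal L_0$, each $J\subseteq[m]$ with $1\le|J|\le j$ is the exact support set of $Mm^{j-|J|}$ patterns.

For a $t$-set $P\subseteq[m]$, the language $\mathcal L_P$ has $M$ **planted** patterns with support set $P$. Each $J$ as above is now the exact support set of
$$M\left(m^{j-|J|}-[J\subseteq P]\binom{j-t}{j-|J|}\right)$$
patterns. The binomial coefficient has a negative upper index, and its absolute value is $\binom{t-|J|-1}{j-|J|}\le m^{j-|J|}$. So these numbers are nonnegative. The unplanted patterns contribute at most $2Mc^{c+1}m^j$ to $Z$, and the planted ones contribute $Mt^c$. The planted patterns thus have target probability at least $0.9$, and the sampler must return one with probability at least $0.4$.

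For nonempty $I\subseteq P$ with $r=j-|I|\ge0$, Vandermonde's identity gives $\sum_l\binom{t-|I|}l\binom{j-t}{r-l}=\binom rr=1$. The corrections therefore cancel the planted patterns in $w(I)$. Consequently, for all nonempty $I$,
$$w_P(I)=w_0(I)+M\,[I\subseteq P\text{ and }|I|>j]. \tag{4}$$

*Runs.* Every nonzero count is at least $M$. Two of the first $10T$ draws therefore coincide with probability at most $(10T)^2/M$. Taking $M$ large, we may pretend that every draw returns a new name, which changes probabilities by $o(1)$. An attempted draw with $w(I)=0$ is treated as a count.

Fix the sampler's coins and a complete run of at most $10T$ operations that has positive probability on $\mathcal L_0$. For a pattern drawn from $I$, let $A\supseteq I$ be the records known to contain it, and let $B$ be those known not to. Then $|A|\le j$. Let $n(A,B)$ be the number of patterns consistent with this information. In any language that gives the same answers to the counts, the run has probability
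$$\prod_{\text{draws}}n(A,B)/w(I).$$
By (4), the denominators agree in $\mathcal L_0$ and $\mathcal L_P$.

*Comparison.* Let $P$ be a uniform $t$-set. By (4), each count changes with probability at most $p^{j+1}$. For a draw, let $r=j-|A|$ and $x=|B\cap P|$. We have $n_0(A,B)\ge Mm^r$. Inclusion–exclusion and (4) give
$$|n_P(A,B)-n_0(A,B)|=M[A\subseteq P]\,\Bigl|\sum_{l>r}(-1)^l\binom xl\Bigr|\le M[A\subseteq P]\binom x{r+1},$$
because the alternating sum is $0$ for $x=0$ and $\pm\binom{x-1}r$ otherwise. The expected relative change of this numerator is thus at most
$$m^{-r}\binom{|B|}{r+1}p^{j+1}\le|B|\,p^{j+1}.$$
For the returned pattern, we also remove the planted patterns from the numerator. This causes an additional expected relative loss of at most $p^{|A|}m^{-r}\le p^j$.

A product of nonnegative factors that are at least $1-\varepsilon_i$, with $\varepsilon_i\ge0$, is at least $1-\sum\varepsilon_i$. The number of counts plus the sum of all $|B|$ is at most $10T$. So, averaged over $P$, the probability that this run occurs on $\mathcal L_P$ with an unplanted output is at least $1-10Tp^{j+1}-p^j$ times its probability on $\mathcal L_0$.

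By Markov's inequality, the runs considered have total probability at least $0.9-o(1)$ on $\mathcal L_0$, averaged over the coins. Since an unplanted output has probability at most $0.6$, we get $10Tp^{j+1}\ge\frac13-o(1)$. Hence $T=\Omega(p^{-j-1})=\Omega(m^{\gamma_c})$. □

### 4.2 Arbitrary Algorithms for Itemsets

We use two hypotheses, both against randomized algorithms.

**Noisy 3-XOR.** For some $\varepsilon>0$, no $2^{\varepsilon N}$-time algorithm distinguishes the following inputs with advantage $1/4$ for all large $N$. Both consist of $10^6N$ independent triples of literals over $N$ variables. In the first, the triples are uniform. In the second, there is a hidden random assignment. Each triple is, with probability $0.9$, uniform among those with an odd number of true literals, and otherwise uniform among the rest. This is an exponential-time form of the assumptions in [2, 12].

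**Gap-ETH** [9, 19]. For some $\varepsilon,\zeta>0$, no $2^{\varepsilon N}$-time algorithm distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which at most $(1-\zeta)N$ clauses can be satisfied.

**PROPOSITION 8.** *Suppose that, for each $c$, itemsets can be sampled with error at most $1/2$ in expected time $m^{e(c)}\operatorname{poly}(n)$. Then (a) $e(c)=\Omega(c)$ under the noisy 3-XOR hypothesis, and (b) $e(c)=\Omega(\sqrt c/\log c)$ under Gap-ETH.*

PROOF. Given a list of subsets $T$ of a set $V$, create the records $(V\setminus T)\times[r]$, and put $\Lambda=2^r-1$. Map a pattern to the set $S$ of elements of $V$ of which it contains no copy. Its support count is the number $t(S)$ of listed sets inside $S$, and each $S$ has $\Lambda^{|V|-|S|}$ preimages. So the target distribution induces probabilities proportional to $\Lambda^{-|S|}t(S)^c$.

We fix a large $c$, let $N\to\infty$, and stop the sampler at ten times its expected time bound. An event of target probability $1-o(1)$ then occurs with probability at least $0.4-o(1)$.

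(a) Let $V$ be the $2N$ literals. Write $x=|S|/(2N)$, and let $f(S)$ be the fraction of input triples inside $S$. Call $S$ *dense* if $f(S)>x^3+0.001$. For uniform triples, Hoeffding's bound shows that a dense set exists with probability at most $4^Ne^{-2N}=o(1)$.

Take $r=16$ and $d=\lceil N\ln\Lambda/(3c)\rceil$. List $m=200^d$ sets, each the union of $d$ independently chosen input triples. Then $t(S)$ is binomial with mean $(200f(S))^d$, and $\Lambda^{-|S|}=\Theta(e^{-6xcd})$.

If $S$ is not dense, then $f(S)e^{-6x}\le e^{-3}/8+0.001<0.0073$. By Chernoff and union bounds, with high probability all such $S$ satisfy $t(S)\le2(1.46e^{6x})^d$. With a hidden assignment, the set $S^*$ of true literals has $x=\frac12$ and $\mathbb Ef(S^*)=0.225$. So $t(S^*)\ge\frac12(2.2e^3)^d$ with high probability. Since $cd>3.69N$, the sets that are not dense have total target probability $O(4^N1.5^{-cd})=o(1)$.

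Testing whether the sampled set is dense therefore distinguishes the two inputs. As $m=2^{O(N/c)}$, the hypothesis forces $e(c)=\Omega(c)$.

(b) Use the standard graph on the at most $3N$ literal occurrences, whose independence number is the maximum number of satisfiable clauses. Let $r=\lceil B\sqrt c\,\rceil$ for a large constant $B$, and let $p=1-\Lambda^{-1/c}=\Theta(B/\sqrt c)$. List all independent sets of size $d=\lfloor(N+1)p\rfloor$, and reject if there are none. Then $S$ has probability proportional to $P_S^c$, where $P_S=t(S)p^d(1-p)^{|S|-d}$. This is the probability that keeping each vertex of $S$ with probability $p$ yields an independent $d$-set.

If the formula is satisfiable, an independent $N$-set has $P_S\ge1/(N+1)$, because $d$ is a mode of the binomial distribution. If $|S|\le(1-\zeta/2)N$, then $P_S\le e^{-\Omega(p^2N)}$ by Hoeffding's bound. The same holds if $S$ contains a matching of at least $\zeta N/4$ edges, since then $P_S\le(1-p^2)^{\zeta N/4}$. For large $B$, these two kinds of sets have total target probability at most $8^N(N+1)^ce^{-\Omega(B^2N)}=o(1)$.

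From any other $S$, deleting the endpoints of a maximal matching leaves an independent set larger than $(1-\zeta)N$. This solves the gap problem with one-sided error. As $m\le\binom{3N}d=2^{O(N\log c/\sqrt c)}$, the claim follows. □

## 5. CONCLUSION

For generic two-step sampling by the $c$-th power of frequency, the optimal exponent is $\lfloor(c+1)^2/4\rfloor/c$. Itemsets can be sampled exactly with exponent $c/6+O(c^{4/5})$. For large $c$, a sampler that is required to work in every pattern language is therefore slower in the worst case by a factor of at least $m^{c/12-o(c)}$.

These are worst-case results, and we make no claim about practical running times. Under the noisy 3-XOR hypothesis, the best coefficient of $c$ for itemsets is positive and at most $1/6$; we have not determined it. It also remains open whether itemsets beat the generic exponent for small powers such as $c=3$, and how much work can be shared among many samples.
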